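# NOISE SENSITIVITY OF KERNEL DENSITY ESTIMATOR FOR LINEAR PROCESS UNDER SHORT-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the kernel density estimator of a linear process $X_t=\sum_{r\ge0}a_rZ_{t-r}$ reacts when a random fraction of the innovations is resampled. The innovations are i.i.d. with finite variance and a Lipschitz density. The coefficients are absolutely summable, infinitely many of them are nonzero, and the bandwidths satisfy $b_n\to0$, $nb_n\to\infty$. Put $N(b)=\sum_r\min(1,a_r^2/b^2)$. At a point where the marginal density is positive, the normalized fluctuation is asymptotically unchanged exactly when the fraction is $o(1/N(b_n))$. It is replaced by an independent copy exactly when the fraction is of larger order than $1/N(b_n)$. For $|a_r|\sim cr^{-\alpha}$, $\alpha>1$, the finite-dimensional limit in the critical window is a smoothed solution of a fractional stochastic heat equation. We then resample in continuous time, assuming a compactly supported Lipschitz kernel and a tail condition on $(a_r)$. The estimator is consistent uniformly over a unit time interval if and only if $\log N(b_n)=o(nb_n)$. For power-law coefficients and bandwidths we find the Hausdorff dimension of the times at which its fluctuations are exceptionally large.

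**1. Introduction.** Consider the one-sided linear process

$$X_t=\sum_{r=0}^\infty a_rZ_{t-r},\tag{1.1}$$

where the $Z_j$ are i.i.d. with mean zero and finite variance. Its marginal density $f$ is commonly estimated by

$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big).\tag{1.2}$$

Throughout, $K$ is a bounded probability density, $b_n\to0$ and $nb_n\to\infty$.

Asymptotic normality of $f_n$ was studied by Chanda [4] and by Hallin and Tran [8]. Furmańczyk [6] obtained the same multivariate limit as for independent data, with no further restriction on $b_n$. He assumed that $\sum_{r\ge j}a_r^2=\mathcal O(j^{-3-\delta})$ for some $\delta>0$, together with regularity of $K$ and of the law of $Z_1$. Wu and Mielniczuk [14] reduced the assumptions on the process to $\sum|a_r|<\infty$ and a Lipschitz innovation density. Random fields are treated in [5] and [13].

The proof in [6] conditions blocks of the estimator on nearby innovations, and the number of innovations retained grows as $b_n$ shrinks. Wang and Woodroofe [13, Remark 6] observed that truncating (1.1) at a fixed lag does not approximate the fluctuation of $f_n$. Yet the limit law shows no trace of the coefficients. This raises the question of how much of the innovation sequence the fluctuation really depends on, and how much of it can be changed before the fluctuation is lost. For independent data, resampling a fraction $\varepsilon$ of the observations leaves correlation exactly $1-\varepsilon$.

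We show that a linear process of infinite order behaves quite differently. Under the conditions of [14], a vanishing fraction of the innovations suffices to make the fluctuation independent of its former value. We determine the threshold and the correlation at every noise level. Under additional conditions on the kernel and the coefficients, we show that consistency under continuous resampling requires a bandwidth condition which has no counterpart for independent data.

To our knowledge these questions have not been considered for density estimators. Noise sensitivity was introduced by Benjamini, Kalai and Schramm [2]; see [3] for functions of general independent variables. Our dynamics is that of Benjamini, Häggström, Peres and Steif [1], who proved that the strong law and the law of the iterated logarithm for i.i.d. sums hold at all times. The closest model we know is the dynamical circle covering of Jonasson and Steif [9]. There short arcs are refreshed at a high rate by assumption, whereas here all innovations are refreshed at rate one and the fast time scale is produced by the filter. The dimension formula in Theorem 2.4 has the same form as that of Orey and Taylor [12] for Brownian fast times. We use the martingale decomposition of [14], a maximal inequality from [11], and the category and codimension arguments of [10].

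**2. Assumptions and main results.** After a shift and a rescaling we may take $a_0=1$. We put $a_r=0$ for $r<0$. Let $\phi$ be the characteristic function of $Z_1$, let $\hat K$ be the Fourier transform of $K$, and define

$$q(v)=1-|\phi(v)|^2,\qquad \Psi(u)=\sum_{r\ge0}q(a_ru),\qquad N(b)=\sum_{r\ge0}\min(1,a_r^2/b^2).$$

The assumptions are as follows.

(A.1) $Z_1$ has a Lipschitz density $p$.

(A.2) $\sum|a_r|<\infty$, and $a_r\ne0$ for infinitely many $r$.

(A.3) $\sum_{r>1/b}\min(1,a_r^2/b^2)=o(N(b))$ as $b\to0$.

(A.4) $K$ is Lipschitz and has compact support.

Under (A.2) we have $N(b)\to\infty$. Hence (A.3) holds if $\sum_{r\ge j}a_r^2=\mathcal O(j^{-2})$, and every process of infinite order covered by [6] satisfies (A.1)–(A.3). Condition (A.3) also holds if $|a_r|=r^{-\alpha+o(1)}$ with $\alpha>1$. Indeed, then $N(b)=b^{-1/\alpha+o(1)}$, the sum in (A.3) is $b^{2\alpha-3+o(1)}$, and $3-2\alpha<1/\alpha$. We always use the Lipschitz version of $f$.

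Attach to each $j\in\mathbb Z$ an independent Poisson clock of rate one. Whenever it rings, replace $Z_j$ by a fresh independent copy. This gives a stationary reversible Markov process $Z(s)=(Z_j(s))_j$, $s\ge0$, in which each innovation has been resampled by time $s$ with probability $1-e^{-s}$. Let $X_t(s)$ and $f_n(x,s)$ be (1.1) and (1.2) computed from $Z(s)$. By (A.2), the series for $X_t(s)$ converges a.s. uniformly on bounded intervals. Its paths are therefore right-continuous, and a.s. continuous at any fixed time. Put

$$T_n(x,s)=(nb_n)^{1/2}\big(f_n(x,s)-Ef_n(x)\big).$$

**THEOREM 2.1.** *Assume* (A.1) *and* (A.2). *For $i=1,\dots,d$ let $x_{n,i}\to x_i$ and $s_{n,i}\ge0$, and put*

$$\Gamma_n(i,j)=\frac{f(x_i)}{2\pi}\int|\hat K(u)|^2\cos\Big(u\,\frac{x_{n,i}-x_{n,j}}{b_n}\Big)\exp\big(-|s_{n,i}-s_{n,j}|\,\Psi(u/b_n)\big)\,du.$$

(i) *The covariance matrix of $(T_n(x_{n,i},s_{n,i}))_{i\le d}$ is $\Gamma_n+o(1)$.*

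(ii) *Suppose that $\Gamma_n\to\Gamma$. Suppose also that either* (A.3) *holds or each of the sequences $|s_{n,i}-s_{n,j}|N(b_n)$ tends to $0$ or to $\infty$. Then this vector converges in distribution to $\mathcal N(0,\Gamma)$.*

Equal times and distinct fixed points give back the diagonal limit of [6] and [14].

In the remaining statements $x$ is fixed, $f(x)>0$, and

$$\sigma^2=f(x)\int K^2,\qquad \ell_n=\log N(b_n).$$

A square integrable function $F$ of the innovations has the orthogonal Hoeffding decomposition $F=\sum_VF_V$ over finite sets $V\subset\mathbb Z$. The *degree* of $T_n=T_n(x,0)$ is a random integer $\kappa_n$ with

$$P(\kappa_n=k)=\sum_{|V|=k}E(T_n)_V^2\big/ET_n^2 .$$

For independent data $\kappa_n=1$.

**THEOREM 2.2.** *Assume* (A.1) *and* (A.2), *and let $s_n\ge0$.*

(i) *$T_n(x,s_n)-T_n(x,0)\to0$ in $L^2$ if and only if $s_nN(b_n)\to0$.*

(ii) *$(T_n(x,0),T_n(x,s_n))$ converges in distribution to a pair of independent $\mathcal N(0,\sigma^2)$ variables if and only if $s_nN(b_n)\to\infty$.*

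(iii) *The sequences $\kappa_n/N(b_n)$ and $N(b_n)/\kappa_n$ are tight.*

**THEOREM 2.3.** *Assume* (A.1)–(A.4). *Then $\sup_{0\le s\le1}|f_n(x,s)-f(x)|\to0$ in probability if and only if $\ell_n=o(nb_n)$. In that case*

$$\sup_{0\le s\le1}T_n(x,s)\big/(2\sigma^2\ell_n)^{1/2}\to1\quad\text{in probability}.$$

**THEOREM 2.4.** *Assume* (A.1)–(A.4). *Suppose that $b_n$ is nonincreasing, $nb_n$ is nondecreasing, $\log n=o(nb_n)$ and $\liminf\ell_n/\log n>0$. Put*

$$L(s)=\limsup_{n\to\infty}T_n(x,s)\big/(2\sigma^2\ell_n)^{1/2}.$$

*Then almost surely $\max_{0\le s\le1}L(s)=1$ and*

$$\dim_H\{s\in[0,1]:L(s)\ge\lambda\}=1-\lambda^2\qquad\text{for }0\le\lambda\le1.$$

**3. Auxiliary results and proofs.** Conditions (A.1) and (A.2) are in force throughout. We write $b=b_n$ and $N=N(b_n)$, and assume $b\le1$. The positive constants $C$ and $c$ do not depend on $n$, $s$ or $t$. The density $p$ is bounded, and $q(v)$ lies between two constant multiples of $\min(1,v^2)$. Hence

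$$c\min(1,u^2)N\le\Psi(u/b)\le C\max(1,u^2)N,\qquad 1\le N\le C/b.\tag{3.1}$$

Let $\mathcal F_t$ be generated by the whole paths $Z_j(\cdot)$, $j\le t$, and write $E_t=E(\cdot\mid\mathcal F_t)$. The argument $s$ is often omitted. Put

$$R_t=X_t-Z_t,\qquad K_t=K((x-X_t)/b),\qquad D_t=K_t-E_{t-1}K_t .$$

Then $f(y)=Ep(y-R_t)$. Also $E_{t-1}K_t=b\,g(R_t)$, where $g(r)=\int K(u)p(x-bu-r)\,du$. Therefore

$$T_n=S_n+(nb)^{1/2}B_n,\quad S_n=(nb)^{-1/2}\sum_{t=1}^nD_t,\quad B_n=\frac1n\sum_{t=1}^n\big(g(R_t)-Eg(R_t)\big).\tag{3.2}$$

For a function $F$ of the innovations put $F(s)=F(Z(s))$. Let $F^{(j)}$ be its value after $Z_j$ is replaced by an independent copy $Z_j'$. Define

$$\mathcal E(F)=\tfrac12\sum_jE(F-F^{(j)})^2=\sum_jE(F-F^{(j)})_+^2 .$$

The Hoeffding decomposition gives

$$EF(0)F(s)=\sum_Ve^{-s|V|}EF_V^2,\qquad \mathcal E(F)=\sum_V|V|\,EF_V^2.\tag{3.3}$$

**LEMMA 3.1.** *If $F\in L^2$ and $F(s)$ is right-continuous, then for every compact interval $J$*

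$$E\sup_{s\in J}F(s)^2\le C\big(EF^2+|J|\,\mathcal E(F)\big).\tag{3.4}$$

*If $h$ has Lipschitz constant at most that of $p$, then*

$$E\sup_{0\le s\le1}\Big(\sum_{i<t\le k}\big(h(R_t(s))-Eh(R_t)\big)\Big)^2\le C(k-i).\tag{3.5}$$

*In particular, $E\sup_{0\le s\le1}B_n(s)^2\le C/n$.*

*Proof.* We repeat the forward-backward argument of [11, Lemma 5.1]. Divide $J$ into $2m$ equal parts by points $s_i$, and let $F_i=F(s_i)$. By reversibility,

$$\mu_i:=E(F_{i+1}\mid Z(s_i))=E(F_{i-1}\mid Z(s_i)).$$

Write $F_{i+1}-F_{i-1}=(F_{i+1}-\mu_i)-(F_{i-1}-\mu_i)$. For odd $i$, the first terms are martingale differences and the second are reversed martingale differences. By (3.3), each has variance at most $E(F_1-F_0)^2\le|J|\mathcal E(F)/m$. Doob's inequality gives $E\max_k(F_{2k}-F_0)^2\le C|J|\mathcal E(F)$. Letting $m\to\infty$ through powers of two proves (3.4).

Replacing $Z_j$ changes the sum in (3.5) by at most $C|Z_j-Z_j'|\sum_{i<t\le k}|a_{t-j}|$. Moreover,

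$$\sum_j\Big(\sum_{i<t\le k}|a_{t-j}|\Big)^2\le(k-i)\Big(\sum_r|a_r|\Big)^2.\tag{3.6}$$

Since $\operatorname{Var}F\le\mathcal E(F)$ by (3.3), inequality (3.5) follows from (3.4). ∎

For two times $s,s'$ and a set $V$ of positive integers put $\tau=|s-s'|$ and

$$\Delta_t^V=\sum_{r\in V}a_r\big(Z_{t-r}(s')-Z_{t-r}(s)\big),\qquad N_V=\sum_{r\in V}\min(1,a_r^2/b^2).$$

We write $\Delta_t=R_t(s')-R_t(s)$.

**LEMMA 3.2.** *We have*

$$E\min\big(1,(\Delta_t^V/b)^2\big)\le C\tau N_V,\tag{3.7}$$

$$\sup_yP(|\Delta_t^V-y|\le b)\le C\big(\min(\tau,1)N_V\big)^{-1/2}.\tag{3.8}$$

*Proof.* The terms with $|a_r|>b$ all vanish outside an event of probability at most $\tau N_V$. The sum of the other terms has mean zero and variance at most $C\tau b^2N_V$. This proves (3.7).

The characteristic function of $\Delta_t^V$ is

$$\varphi(u)=\prod_{r\in V}\big(1-(1-e^{-\tau})q(a_ru)\big).\tag{3.9}$$

For $|u|\le1/b$ it lies between $0$ and $\exp(-c\min(\tau,1)N_Vb^2u^2)$. By Esseen's concentration inequality, the left-hand side of (3.8) is at most $Cb\int_{|u|\le1/b}|\varphi(u)|\,du$. This proves (3.8). ∎

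The next two lemmas concern an exponential martingale. Here $f(x)>0$ and (A.4) holds. It is convenient to let the kernel depend on $t$. Let $k_1,\dots,k_n$ vanish outside $[-A,A]$ and have Lipschitz constants at most $A$. Constants may now depend on $A$. Define $K_t$ and $D_t$ with $k_t$ in place of $K$. For $z\ge1$ such that $\theta:=z/(\sigma(nb)^{1/2})\le1$, put

$$w_t=\frac{e^{\theta D_t}}{E_{t-1}e^{\theta D_t}},\qquad M=\prod_{t=1}^nw_t .$$

Then $EM=1$. Let $Q$ be the probability measure with density $M=M(0)$. With $I_t=\mathbf 1\{|X_t-x|\le Ab\}$ we have

$$|w_t-1|\le C\theta(I_t+b),\qquad E_{t-1}I_t\le Cb.\tag{3.10}$$

In particular $w_t\le C$, so $E_QZ_j^2\le C$ for all $j$.

Since $\log E_{t-1}e^{\theta D_t}\le C\theta^2E_{t-1}K_t^2$, we have

$$\log M\ge\theta\sum_tD_t-Cz^2\,\frac1n\sum_t\int k_t^2.\tag{3.11}$$

Suppose now that all the $k_t$ equal $K$, or all equal $-K$. Then $E_{t-1}D_t^2=b\,g(R_t)\int K^2+\mathcal O(b^2)$, and so

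$$\sum_tE_{t-1}D_t^2=nb\big(\sigma^2+\mathcal O(|B_n|+b)\big).\tag{3.12}$$

Also $\log E_{t-1}e^{\theta D_t}=\frac12\theta^2E_{t-1}D_t^2+\mathcal O(\theta^3b)$. Thus, with $S_n$ and $B_n$ as in (3.2) and with deterministic implied constants,

$$\log M=\pm zS_n/\sigma-\tfrac12z^2\big(1+\mathcal O(|B_n|+b+\theta)\big).\tag{3.13}$$

**LEMMA 3.3.** *For every compact interval $J$,*

$$E\sup_{s\in J}M(s)\le C(1+|J|z^4N).$$

*Proof.* By (3.4) it suffices to show that $\mathcal E(M^{1/2})\le Cz^4N$. For $u\ge v>0$ we have $u^{1/2}-v^{1/2}\le\frac12u^{1/2}\log(u/v)$. Hence

$$\mathcal E(M^{1/2})\le\tfrac14\sum_jE_Q(\log M-\log M^{(j)})^2 .$$

Write $\log w_t=\theta K_t-G_t(R_t)$, where

$$G_t(r)=\log\Big(1+b\int(e^{\theta k_t(u)}-1)\,p(x-bu-r)\,du\Big).$$

This function is Lipschitz with constant $C\theta b$. Fix $j$ and put

$$\delta=|Z_j-Z_j'|,\quad d_t=K_t-K_t^{(j)},\quad v_t=\min(1,|a_{t-j}|\delta/b),\quad \bar a_j=\sum_{t=1}^n|a_{t-j}|.$$

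Then

$$|\log M-\log M^{(j)}|\le\theta\Big|\sum_{t=1}^nd_t\Big|+C\theta b\,\delta\,\bar a_j .$$

Let $\mathcal G_t$ be generated by $Z_j'$ and the $Z_i$ with $i\le t$. For $t>j$ we have $|d_t|\le Cv_t$ and $P(d_t\ne0\mid\mathcal G_{t-1})\le Cb$. Since $p$ is Lipschitz, we also have $|E(d_t\mid\mathcal G_{t-1})|\le Cb|a_{t-j}|\delta$. Passing to $Q$ multiplies the conditional law by $w_t=1+\mathcal O(\theta)$. Therefore

$$|E_Q(d_t\mid\mathcal G_{t-1})|\le Cb\big(|a_{t-j}|\delta+\theta v_t\big),\qquad E_Q(d_t^2\mid\mathcal G_{t-1})\le Cbv_t^2 .$$

Further, $d_t=0$ for $t<j$, and $E_Qd_j^2\le Cb$ if $1\le j\le n$. Since $E_Q\delta^2\le C$, we have $E_Qv_t^2\le C\min(1,a_{t-j}^2/b^2)$.

Split $\sum_{t>j}d_t$ into a $Q$-martingale and its compensator, and use $(\sum v_t)^2\le n\sum v_t^2$. This gives

$$E_Q(\log M-\log M^{(j)})^2\le C\theta^2\Big(b^2\bar a_j^2+b(1+\theta^2nb)\sum_{t=1}^n\min(1,a_{t-j}^2/b^2)\Big).$$

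By (3.6), the sum over $j$ is at most $C\theta^2\big(nb^2+nb(1+\theta^2nb)N\big)\le Cz^4N$. ∎

**LEMMA 3.4.** *Assume* (A.1)–(A.4). *Let $z=z_n\to\infty$ with $z^2=o(nb)$, and let $\varepsilon>0$. Let $\Lambda_n\subset[0,1]$ be finite sets whose points are at least $z^9/N$ apart, with $\log|\Lambda_n|\ge(1+\varepsilon)z^2/2$. Then for every $\rho<1$*

$$P\Big(\max_{s\in\Lambda_n}T_n(x,s)>\rho\sigma z\Big)\to1 .$$

*Proof.* Take $k_t=K$. We have $\theta\to0$. Since $|\Lambda_n|\le C/b$, we also have $z^2b\to0$. We use the truncated second moment method.

*Step 1: behaviour under $Q$.* By (3.10), $E_{t-1}w_t^2\le1+C\theta^2b$, so $EM^2\le e^{Cz^2}=e^{o(n)}$. Fix $m$ and replace $R_t$ by $\sum_{r=1}^ma_rZ_{t-r}$ in the definition of $B_n$. This changes $B_n$ by at most $C\sum_{r>m}|a_r|$ in $L^1(Q)$. Under $P$, the modified $B_n$ is an average of bounded centered $m$-dependent variables. By Hoeffding's inequality, a deviation of any fixed size has $P$-probability exponentially small in $n$. By the Cauchy–Schwarz inequality, its $Q$-probability tends to zero. Hence $B_n\to0$ in $Q$-probability.

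Next,

$$E_Q(D_t\mid\mathcal F_{t-1})=\theta E_{t-1}D_t^2+\mathcal O(\theta^2b),\qquad E_Q(D_t^2\mid\mathcal F_{t-1})\le Cb .$$

By (3.12), (3.13) and Chebyshev's inequality,

$$S_n/(\sigma z)\to1\quad\text{and}\quad2z^{-2}\log M\to1\qquad\text{in }Q\text{-probability}.\tag{3.14}$$

*Step 2: two times.* We show that, uniformly over distinct $s,s'\in\Lambda_n$,

$$EM(s)M(s')\le1+o(1).\tag{3.15}$$

Put $c_t=E_{t-1}w_t(s)w_t(s')$ and $\chi_t=\mathbf 1\{|\Delta_t|\le2Ab\}$. If $Z_t$ is not resampled between $s$ and $s'$, then $I_t(s)I_t(s')\le\chi_tI_t(s)$. If it is resampled, the two indicators are conditionally independent. So (3.10) yields

$$|c_t-1|=\big|E_{t-1}(w_t(s)-1)(w_t(s')-1)\big|\le C\theta^2b(\chi_t+b).$$

Put $\tilde w_t=w_t(s)w_t(s')/c_t$, and let $Q'$ have density $\prod_{t=1}^n\tilde w_t$. Then

$$EM(s)M(s')=E_{Q'}\prod_tc_t\le e^{Cz^2b}\,E_{Q'}\exp\Big(\nu\sum_t\chi_t\Big),\qquad\nu=C\theta^2b .$$

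Let $m=\lfloor1/b\rfloor$ and $V=\{1,\dots,m\}$. By (A.3), $N_V\ge N/2$ for large $n$. The variable $\Delta_t^V$ is independent of $\mathcal F_{t-m-1}$, and $\Delta_t-\Delta_t^V$ is $\mathcal F_{t-m-1}$-measurable. Hence (3.8) gives

$$P(\chi_t=1\mid\mathcal F_{t-m-1})\le Cz^{-9/2}.$$

By (3.10), $E_{i-1}\tilde w_i^2\le1+Cb$. A product of at most $m$ consecutive factors $\tilde w_i$ thus has bounded conditional second moment. The Cauchy–Schwarz inequality now gives

$$Q'(\chi_t=1\mid\mathcal F_{t-m-1})\le Cz^{-9/4}.$$

Split $\{1,\dots,n\}$ into residue classes modulo $m+1$. Apply Hölder's inequality across the classes and successive conditioning within each class. Since $\nu(m+1)\le C$ and $m=o(n)$, we obtain

$$E_{Q'}\exp\Big(\nu\sum_t\chi_t\Big)\le\Big(1+Cz^{-9/4}\big(e^{\nu(m+1)}-1\big)\Big)^{\lceil n/(m+1)\rceil}\le\exp(Cz^{-1/4}).$$

This proves (3.15).

*Step 3: conclusion.* Fix $\rho'\in(\rho,1)$ and put

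$$W=\frac1{|\Lambda_n|}\sum_{s\in\Lambda_n}M(s)\,\mathbf 1\big\{S_n(s)>\rho'\sigma z,\ \log M(s)\le(1+\varepsilon/2)z^2/2\big\}.$$

By stationarity and (3.14), $EW\to1$. The diagonal terms contribute at most $e^{-\varepsilon z^2/4}$ to $EW^2$. By (3.15), the other terms contribute at most $1+o(1)$. Hence $P(W>0)\ge(EW)^2/EW^2\to1$. Finally, $\sup_{s\le1}|T_n-S_n|\to0$ in probability by Lemma 3.1. ∎

*Proof of Theorem 2.1.* By Lemma 3.1, $E(T_n-S_n)^2\le Cb$, so we may work with $S_n$. Its martingale increments are bounded by $C(nb)^{-1/2}\to0$. By the Cramér–Wold device and the martingale central limit theorem [7, Corollary 3.1], it is enough to identify the conditional covariances.

Denote two of the $d$ pairs by $(x,s)$ and $(x',s')$, suppressing $n$. Let $D_t$ and $D_t'$ be the corresponding differences, and put $y=(x'-x)/b$. The function

$$H(v)=\int K(u)K(u+v)\,du=\frac1{2\pi}\int|\hat K(u)|^2e^{iuv}\,du$$

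is nonnegative, bounded, uniformly continuous and vanishes at infinity. With probability $e^{-\tau}$ we have $Z_t(s')=Z_t(s)$, and otherwise these two values are independent. Consequently

$$b^{-1}E_{t-1}D_tD_t'=e^{-\tau}\xi_t+o(1),\qquad \xi_t=p(x-R_t(s))\,H(y-\Delta_t/b).$$

The error is at most $Cb+C\int K(u)\min(1,b|u|)\,du$. Put $h_n=EH(y-\Delta_0/b)$. Passing to subsequences, we may assume that $\tau N$ either tends to infinity or stays bounded.

If $\tau N\to\infty$, then $h_n\to0$ by (3.8), and $0\le E\xi_t\le Ch_n$. The corresponding entry of $\Gamma_n$ also tends to zero, by (3.1) and dominated convergence. So this entry behaves as required in both (i) and (ii).

Suppose that $\tau N$ is bounded. Then $\tau\to0$. Fix $m$. In $\xi_t$, replace $R_t(s)$ by $\sum_{r=1}^ma_rZ_{t-r}(s)$, and replace $\Delta_t$ by $\Delta_t^V$ with $V=\{r:r>m\}$. By (3.7), the error in $L^1$ is at most $C\sum_{r>m}|a_r|+o(1)$. The two factors are now independent. Letting $n\to\infty$ and then $m\to\infty$, we get $E\xi_t=f(x)h_n+o(1)$.

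By (3.9),

$$h_n=\frac1{2\pi}\int|\hat K(u)|^2\cos(uy)\prod_{r\ge1}\big(1-(1-e^{-\tau})q(a_ru/b)\big)\,du .$$

For fixed $u$ the product equals $\exp(-\tau\Psi(u/b))+o(1)$, because $\tau\to0$ and $\tau\Psi(u/b)$ is bounded. Dominated convergence proves (i).

Under either hypothesis of (ii), we have $\tau\sum_{r>1/b}\min(1,a_r^2/b^2)\to0$. By (3.7) we may then take $V=\{r:m<r\le1/b\}$ in the above replacement. The resulting variables are bounded and $\lfloor1/b\rfloor$-dependent, and $1/b=o(n)$. Hence $n^{-1}\sum_t\xi_t-E\xi_1\to0$ in probability, which proves (ii). ∎

*Proof of Theorem 2.2.* By (3.3) and Theorem 2.1(i),

$$Ee^{-s_n\kappa_n}=\operatorname{Corr}\big(T_n(x,0),T_n(x,s_n)\big)=\frac{\int|\hat K(u)|^2e^{-s_n\Psi(u/b)}\,du}{\int|\hat K(u)|^2\,du}+o(1).\tag{3.16}$$

By (3.1), this tends to $1$ exactly when $s_nN\to0$, and to $0$ exactly when $s_nN\to\infty$. As $(s_n)$ is arbitrary, (i) and (iii) follow.

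Sufficiency in (ii) follows from Theorem 2.1(ii). For necessity, note that $T_n^2$ is uniformly integrable, since $T_n$ converges in distribution together with its second moment. An independent limit therefore forces the correlation to tend to zero. ∎

*Proof of Theorem 2.3.* Suppose that $\ell_n=o(nb)$. Take $z=(2\ell_n)^{1/2}$ and $k_t=\pm K$. By Lemma 3.3, $\sup_{s\le1}M(s)\le N\ell_n^3$ with probability tending to one. Lemma 3.1 and (3.13) then give

$$\sup_{s\le1}|T_n(x,s)|\le(1+o_P(1))\,\sigma(2\ell_n)^{1/2}.$$

Since $Ef_n(x)\to f(x)$, this implies uniform consistency. For the matching lower bound, apply Lemma 3.4 with $z=\lambda(2\ell_n)^{1/2}$, $0<\lambda<1$, and the grid in $[0,1]$ of mesh $z^9/N$. For this grid $\log|\Lambda_n|\sim\ell_n$.

Conversely, suppose that uniform consistency holds but $\ell_n\ge cnb$ along a subsequence. Choose $\varepsilon_n\to0$ so slowly that

$$\sup_{s\le1}|f_n(x,s)-Ef_n(x)|=o_P(\varepsilon_n),\qquad z:=\varepsilon_n(nb)^{1/2}\to\infty .$$

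Along the subsequence $z^2=o(\ell_n)$, so Lemma 3.4 applies to the grid of mesh $z^9/N$. It shows that the supremum exceeds $\sigma\varepsilon_n/2$ with probability tending to one. This is a contradiction. ∎

*Proof of Theorem 2.4.* The assumptions and (3.1) give, for large $n$,

$$c\log n\le\ell_n\le C\log n,\qquad b_n\le Cn^{-c}.$$

For $n\le m$ they give $n/m\le b_m/b_n\le1$ and $0\le\ell_m-\ell_n\le2\log(m/n)$. All suprema over $s$ below are over $[0,1]$.

*Step 1: the term $B_n$.* Put $U_n(y,s)=\sum_{t=1}^n(p(y-R_t(s))-f(y))$, and let $m=2^k$. Every interval $(0,n]$ with $n\le m$ is a union of at most $k+1$ dyadic intervals. So (3.5) gives, uniformly in $y$,

$$E\max_{n\le m}\sup_sU_n(y,s)^2\le Cm\log^2m .$$

We have $nB_n(s)=\int K(u)U_n(x-b_nu,s)\,du$. Hence, for $m/2<n\le m$,

$$(nB_n(s))^2\le Cb_m^{-1}\int_{|y-x|\le Cb_m}U_n(y,s)^2\,dy .$$

It follows that $E\max_{m/2<n\le m}\sup_snb_nB_n(s)^2\le Cb_m\log^2m$, which is summable in $k$. Thus $\sup_s(nb_n)^{1/2}|B_n(s)|\to0$ a.s.

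*Step 2: reduction to a subsequence.* Let $\varepsilon>0$ and $n_k=\lceil(1+\eta)^k\rceil$. We claim that if $\eta>0$ is small enough, then a.s., for all large $k$ and all $n_{k-1}<n\le m=n_k$,

$$\sup_s\big|(nb_n)^{1/2}S_n(s)-(mb_m)^{1/2}S_m(s)\big|\le\varepsilon\sigma(mb_m\ell_m)^{1/2}.\tag{3.17}$$

The difference equals $\sum_{t=1}^mD_t$ for the bandwidth $b_m$ and the kernels

$$k_t(u)=\mathbf 1\{t\le n\}K(ub_m/b_n)-K(u).$$

For these kernels the constant $A$ can be chosen independently of $\eta\le1/2$, and $m^{-1}\sum_t\int k_t^2\le C\eta$ for large $k$. Take $z=\Theta\ell_m^{1/2}$ with a constant $\Theta$. Then $\theta\to0$, since $\log m=o(mb_m)$.

If (3.17) fails, then by (3.11), applied to $k_t$ or to $-k_t$,

$$\sup_s\log M(s)\ge(\Theta\varepsilon-C\Theta^2\eta)\ell_m .$$

Choose $\Theta$ so that $\Theta\varepsilon\ell_m\ge2\ell_m+4\log m$ for large $m$, and then $\eta$ so that $C\Theta^2\eta\le1$. By Lemma 3.3, the failure has probability $\mathcal O(\ell_m^2m^{-4})$. This is summable over all $n$, which proves the claim.

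*Step 3: upper bound.* Let $0<\lambda_1<\lambda$ and $0<\mu<\lambda_1^2$, and take $\varepsilon$ and $\eta$ small. By Steps 1 and 2, a.s. every $s$ with $L(s)\ge\lambda$ satisfies

$$S_m(s)\ge\sigma z,\qquad z=\lambda_1(2\ell_m)^{1/2},$$

for infinitely many $m=n_k$. Take $k_t=K$ and write $N=N(b_m)$. By (3.13) and Step 1, $M(s)\ge N^\mu$ for all large such $m$.

Cut $[0,1]$ into $\lceil N\rceil$ equal intervals, and mark those on which $\sup M\ge N^\mu$. By Lemma 3.3, the expected number of marked intervals is at most $C\ell_m^2N^{1-\mu}$. Since $N(b_{n_k})\ge n_k^c$ for large $k$, the series $\sum_k\ell_m^2N^{1-\mu-\beta}$ converges for every $\beta>1-\mu$. Hence $\{L\ge\lambda\}$ is a.s. empty if $\mu>1$, and has dimension at most $1-\mu$ otherwise. Letting $\mu\uparrow\lambda^2$ gives both upper bounds.

*Step 4: lower bound.* Let $0<\lambda<1$, and let $\mathcal C\subset[0,1]$ be compact with $\dim_H\mathcal C>\lambda^2$. Choose $\lambda_1>\lambda$ and $\beta$ with $\lambda_1^2<\beta<\dim_H\mathcal C$. By Frostman's lemma, $\mathcal C$ carries a probability measure giving mass at most $C|J|^\beta$ to every interval $J$. Let $\mathcal C_0$ be its support.

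Fix an open interval $O$ with rational endpoints which meets $\mathcal C_0$. A maximal $\delta$-separated subset of $\mathcal C_0\cap O$ has at least $c_O\delta^{-\beta}$ points, where $c_O>0$. Apply Lemma 3.4 to such a set, with $z=\lambda_1(2\ell_n)^{1/2}$ and $\delta=z^9/N(b_n)$. With probability tending to one, one of its points satisfies

$$T_n(x,s)>\lambda\sigma(2\ell_n)^{1/2}.\tag{3.18}$$

So a.s. this happens for infinitely many $n$.

These deterministic times are a.s. continuity points of $T_n(x,\cdot)$. Thus, for each $n_0$, the set of $s$ satisfying (3.18) for some $n\ge n_0$ a.s. contains a dense relatively open subset of $\mathcal C_0$. By Baire's theorem, $\{L\ge\lambda\}$ meets $\mathcal C$ a.s. Taking Lebesgue measure on $[0,1]$, we see that each set $\{L\ge\lambda\}$ with $\lambda<1$ is a.s. residual. Hence $\{L\ge1\}$ is a.s. nonempty.

Finally we use [10, Lemma 3.4]. It states that if a jointly measurable random subset of $[0,1]$ a.s. meets each fixed compact set of Hausdorff dimension greater than $\beta_0$, then its Hausdorff dimension is a.s. at least $1-\beta_0$. Therefore $\dim_H\{L\ge\lambda\}\ge1-\lambda^2$ a.s. Monotonicity extends the formula from rational $\lambda\in(0,1)$ to all $\lambda\in[0,1]$ simultaneously. ∎

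**Remark.** By Theorem 2.2(iii), $T_n$ is asymptotically uncorrelated with every statistic whose Hoeffding components have order at most $l_n=o(N(b_n))$. This includes the kernel estimator computed from (1.1) truncated to its first $l_n$ terms, and so quantifies [13, Remark 6].

For independent data $\mathcal E(T_n)=ET_n^2$, so (3.4) gives $\sup_{s\le1}|T_n(x,s)|=\mathcal O_P(1)$ under (A.4). The bandwidth condition in Theorem 2.3 is therefore caused entirely by the dependence.

We have not sought the weakest form of (A.3). Theorem 2.4 does not cover coefficients which decay faster than every power.

For power-law coefficients the results take an explicit form.

**COROLLARY 3.5.** *Assume* (A.1). *Let $f(x)>0$ and $|a_r|\sim cr^{-\alpha}$ with $c>0$ and $\alpha>1$. Put $\gamma=c^{1/\alpha}\int_0^\infty q(v^{-\alpha})\,dv$.*

(i) *The finite-dimensional distributions of $T_n(x+b_ny,\ \tau b_n^{1/\alpha})$, $y\in\mathbb R$, $\tau\ge0$, converge to those of the centered Gaussian field with covariance*

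$$\frac{f(x)}{2\pi}\int|\hat K(u)|^2\cos(u(y-y'))\,e^{-\gamma|\tau-\tau'||u|^{1/\alpha}}\,du .$$

(ii) *$b_n^{1/\alpha}\kappa_n$ converges in distribution to $\gamma|U|^{1/\alpha}$, where $U$ has density proportional to $|\hat K|^2$.*

(iii) *Under* (A.4), *$\sup_{0\le s\le1}|f_n(x,s)-f(x)|\to0$ in probability if and only if $nb_n/\log n\to\infty$.*

(iv) *Under* (A.4), *if $b_n=n^{-\delta}$ with $0<\delta<1$, then a.s., for $0\le\lambda\le(\delta/\alpha)^{1/2}$,*

$$\dim_H\Big\{s\in[0,1]:\limsup_{n\to\infty}\frac{T_n(x,s)}{(2\sigma^2\log n)^{1/2}}\ge\lambda\Big\}=1-\frac{\alpha\lambda^2}{\delta}.$$

*Proof.* Conditions (A.2) and (A.3) hold. Put $w=(c|u|)^{1/\alpha}$. As $|u|\to\infty$, dominated convergence gives

$$\Psi(u)/w=\int_0^\infty q(a_{\lfloor vw\rfloor}u)\,dv\to\int_0^\infty q(v^{-\alpha})\,dv .$$

Hence $\Psi(u)\sim\gamma|u|^{1/\alpha}$. Now (i) follows from Theorem 2.1, and (ii) follows from (3.16) and the continuity theorem for Laplace transforms. Parts (iii) and (iv) follow from Theorems 2.3 and 2.4, because $\ell_n\sim\alpha^{-1}\log(1/b_n)$ and $\log n=\log(nb_n)+\log(1/b_n)$. ∎

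The field in (i) has the law of $f(x)^{1/2}K*W_\tau$, where $W$ is the stationary solution of the fractional stochastic heat equation

$$\partial_\tau W=-\gamma\mathcal LW+(2\gamma\mathcal L)^{1/2}\xi,\qquad\mathcal L=(-\partial_y^2)^{1/(2\alpha)},$$

driven by space-time white noise $\xi$. At each fixed time $W_\tau$ is a spatial white noise, whatever the value of $\alpha$. This accounts for the absence of the coefficients from the classical limit theorem: they enter only through the evolution in $\tau$.
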